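\documentclass[a4paper,10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf Multiple Large-Buffer Steady States for a Token Bucket Filter with Varying Packet Sizes and Periodic Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an overloaded token bucket filter whose FIFO buffer is shared by packets of several sizes. The sizes that depart decide which sizes are admitted, and these depart in their turn, so a steady state of a large buffer is a fixed point. We prove that this fixed point need not be unique. For every finite set of sizes containing $1$ and some larger size, and for every load above one, we construct periodic Poisson class intensities for which the large-buffer model has two steady states with different class loss ratios. The intensities are strictly positive, do not depend on the buffer length $L$, and may be perturbed slightly. For $L$ in an arithmetic progression, the loss ratio of the finite filter depends on its initial content, by a fixed amount, while that content is replaced on the order of $L/\log^2L$ times. The proof makes packet dropping carry out G\'acs's fault-tolerant cellular automaton. Constant intensities are not covered.
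\end{abstract}

\section{Introduction}
Token bucket filters regulate traffic throughout packet networks, and they are dimensioned from models of their steady-state loss. When every packet costs one token, a single integer describes the filter and the theory is well developed \cite{BW}. With varying packet sizes, both the space and the service time of a packet depend on its size. Exact loss formulas are generally unavailable for such queues, and estimates are used instead \cite{TZS}.

Schi{\o}ler, Leth and Majumder \cite{SLM} obtain an exact model by recording the whole sequence of buffered sizes, at a cost exponential in the buffer length. They consider a mean field reduction and set it aside because of a \emph{causality dilemma}: the statistics of the buffered sizes would have to be known in order to be computed. They suggest that iteration might resolve this, though error bounds would be difficult, and they name Markov modulated flows as a next step.

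Our subject is whether the dilemma has a well-defined answer. We state it as a fixed point equation that retains all correlations, so that it contains no independence approximation. We then show that, for periodically modulated Poisson flows, it can have solutions with different loss ratios. This happens already with sizes $\{1,2\}$ and at loads arbitrarily close to one. Long finite buffers display the same ambiguity. For this class of flows, therefore, a model that ignores the initial content cannot become exact for large buffers after any fixed number of buffer turnovers.

Earlier work suggests the opposite for a single queue. Under mild conditions, an ergodic fixed point of the input--output map of a $\cdot/GI/1$ queue attracts all ergodic inputs of the same rate \cite{Pra}. Multiple equilibria \cite{AFRT} and failure to converge \cite{RS} are known in mean field limits of networks with many nodes. Counter machines have been embedded in deterministic multiclass networks \cite{GK}. We know of no earlier coexistence result for the class loss ratios of one FIFO buffer with Poisson input.

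The obstacle is that the buffer is one-dimensional and noisy: any finite pattern of packets can be admitted anywhere. Preserving information under such conditions is the problem solved by G\'acs \cite{Gacs}. We use his theorem as a black box, as is also done in \cite{MST}. We also borrow the two-dimensional picture of a delayed system \cite{AGLM}, planar crossover circuits \cite{Gol}, Loynes' construction \cite{Loy}, and the cluster counting and local modification arguments of percolation theory. The new steps are to build logic from packet dropping at load near one, and to show that the long disturbances of a queue satisfy G\'acs's conditional noise bound.

We first describe the filter, then give the large-buffer model and the main theorem. The following sections construct the flow, bound its fault probabilities and derive the loss ratios. Proofs of the technical lemmas are in the appendices.

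\section{Token Bucket Algorithm}
We use the filter of \cite{SLM}, with one token granted at each integer time. Packet sizes lie in a finite set $Z$ of positive integers, and $C=\max Z$. The bucket holds $T\le M$ tokens, where $M\ge C$. The FIFO buffer holds packets of total size $Q\le L$.
\begin{itemize}
\item When a token arrives and the head packet has size $z_1\le T+1$, the head departs and $T$ becomes $T+1-z_1$. Otherwise $T$ becomes $\min\{M,T+1\}$.
\item An arriving packet of size $l$ is lost if $Q+l>L$. Otherwise it joins the buffer, unless the buffer is empty and $T\ge l$, in which case it takes $l$ tokens and departs.
\end{itemize}
\emph{Slot} $t$ is the time interval $(t,t+1)$. The classes $l\in Z$ arrive as independent Poisson processes, with intensity $\lambda_l(t)$ in slot $t$. The \emph{intensity table} $\lambda$ has an integer period $\Pi$. Thus the flow is modulated by a cyclic chain that advances with the token clock. Its load is
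\[
\rho=\frac1\Pi\sum_{t=0}^{\Pi-1}\sum_{l\in Z}l\,\lambda_l(t).
\]
The \emph{loss ratio} of a class over a time interval is the expected number of its packets lost, divided by the expected number offered.

\section{Probabilistic Model for Large Buffers}
\subsection{Change of coordinate}
Suppose that the buffer stays nonempty. Lay the admitted packets end to end on the integer line, so that each ends at its departure time. The set $\beta$ of endpoints is the \emph{tape}. Put
\[
b(t)=\max\{x\in\beta:x\le t\},\qquad t-C<b(t)\le t .
\]
Write the current right end of the tape as $a+L$, and call $a$ the \emph{pointer}. In slot $t$ we have $T=t-b(t)$ and $Q=a+L-b(t)$. A packet of size $l$ is therefore admitted exactly when
\begin{equation}\label{rule}
a+l\le b(t),
\end{equation}
and then $a$ increases by $l$. Each pointer value $a$ adds the point $a+L$ to the tape. The buffer length acts only as a delay.

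\subsection{Steady states}
Let $L=N\Pi+\sigma$, with $\sigma$ fixed and $N$ large. \emph{Turnover} $j$ is the interval $[jN\Pi,(j+1)N\Pi)$. If time is measured from the start of each turnover, a pointer value $x$ in one turnover is the tape point $x+\sigma$ in the next.

For $N=\infty$ this gives the following model. Take a two-sided tape $\beta\subset\mathbb Z$ with gaps in $Z$, and independent arrivals on the whole time axis. Start the pointer at $b(-m\Pi)$ at time $-m\Pi$, apply \eqref{rule}, and let $m\to\infty$. For our flows the pointer path converges almost surely (Lemma~\ref{lag}). Let $\Psi(\beta)$ be its set of values, shifted by $\sigma$. If $\beta$ has law $\mu$, let $\Phi\mu$ be the law of $\Psi(\beta)$, and let $\mathcal L_l(\mu)$ be the loss ratio of class $l$ over $[0,\Pi)$.

A \emph{steady state} is a law $\mu$ that is invariant under translation by $\Pi$ and satisfies
\begin{equation}\label{fix}
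\Phi\mu=\mu .
\end{equation}
Equation \eqref{fix} is the exact form of the causality dilemma.

\begin{theorem}\label{main}
Let $1\in Z$, $C=\max Z\ge2$ and $\rho>1$. There are integers $\Pi,\sigma$, a number $\Delta>0$, and an open set of strictly positive $\Pi$-periodic intensity tables, containing a table of load $\rho$, such that the following holds for every table in the set.
\begin{enumerate}
\item[(a)] There are steady states $\mu_0,\mu_1$ with
\[
\mathcal L_C(\mu_1)-\mathcal L_C(\mu_0)\ge\Delta .
\]
\item[(b)] Let $N$ be large enough, $L=N\Pi+\sigma$ and $M\ge C$. The finite filter has two initial distributions, both with $Q>L-C$, under which the loss ratios of class $C$ differ by at least $\Delta$ in every turnover $j$ with $0\le j\le N/\log^2N$.
\end{enumerate}
\end{theorem}

Both varying sizes and overload are needed. A buffer that stays nearly full admits volume at rate one, so with a single size its loss ratio is $1-1/\rho$. For any flow, the volume admitted between two losses at most $L/2$ apart equals their distance up to $O(1)$. If $\rho\le1$, Doob's inequality then bounds the expected volume lost in a turnover by $O(\sqrt L)$, and all loss ratios tend to zero.

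Each finite filter, observed at multiples of $\Pi$, still has a unique stationary law, because it can always empty and fill its bucket. As with other phase transitions, permanent coexistence appears only in the limit.

\section{Construction of the Flow}
We iterate the model, $\beta_{j+1}=\Psi(\beta_j)$, with new arrivals each time. The step that reads $\beta_j$ is \emph{row} $j$. \emph{Period} $(k,j)$ is the interval $[k\Pi,(k+1)\Pi)$ of that row, and $k$ is its \emph{column}.

\subsection{Windows}
Information is carried by the \emph{phase} $\varphi(t)=b(t)\bmod C$. Phase $0$ represents the bit $1$, and every other phase represents the bit $0$. The phase \emph{written} at $x$, denoted $\varphi'(x)$, is the residue of the largest pointer value not exceeding $x$. Both $\sigma$ and $\Pi$ will be multiples of $C$, so $\varphi'(x)$ is the phase that the next row reads in slot $x+\sigma$. Congruences below are modulo $C$.

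A \emph{window} $[s,t]$, with $s<t$, consists of a burst of class $1$ arrivals in slot $s$ and a burst of class $C$ arrivals in slot $t$. The next window starts at $t+C$ or later. A \emph{test window} has $t=s+4C$ and also receives $U$ class $1$ arrivals in slot $s+C$. The \emph{test count} $U$ is Poisson with mean $\nu$. These two or three slots are the \emph{read slots} of the window.

A burst \emph{completes} if, at the end of its slot, no further packet of its class satisfies \eqref{rule}. A period is \emph{regular} if all its bursts complete and it has no arrivals other than bursts and tests.

\begin{lemma}\label{gates}
In a regular period, the class $C$ packets admitted by a window $[s,t]$ occupy pointer positions within $(s-C,t]$. These positions depend only on the phases in its read slots and on its test count, if it has one. For windows other than test windows:
\begin{enumerate}
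\item[(i)] $\varphi'(x)=\varphi(s)$ for $s\le x\le t-2C$.
\item[(ii)] Suppose $t\equiv0$ and another window follows in the period. Then $\varphi'(t-1)=0$ if $\varphi(s)=\varphi(t)=0$, and $\varphi'(t-1)=-1$ otherwise.
\item[(iii)] Suppose $s\equiv0$, $t=s+C-1$ and $\varphi(s)=\varphi(t)$. The window admits no class $C$ packet if this phase is $0$, and exactly one otherwise.
\end{enumerate}
For a test window with $s\equiv-1$:
\begin{enumerate}
\item[(iv)] If $\varphi(s)=0$, then $\varphi'(s+1)\ne0$ exactly when $1\le U<C$. If $\varphi(s)=-1$, then $\varphi'(s+1)\neq0$ exactly when $U=0$.
\end{enumerate}
\end{lemma}
The proof is in Appendix A.

\subsection{Boolean operations}
Fix a map $f:\{0,1\}^{2n}\to\{0,1\}^{2n}$ and a number $\varepsilon>0$. Let $h$ be a multiple of $C$, to be chosen large after everything else, and put $A=nh$.

A \emph{layer} is a finite sequence of windows. For the moment, let each layer read what the previous layer wrote, in common local coordinates. The data form a list of \emph{items}, which are positions carrying phases. Initially there are $2n$ items, at $0,h,\dots,2A-h$. Lemma~\ref{gates} provides three operations.

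\emph{Copying.} The window $[x,x'+2C]$ copies the item at $x$ to all of $[x,x']$. It can thus keep the item, move it to the right, or duplicate it. We put a duplicate halfway to the next item, or halfway to $2A$ if there is none, rounding down. Unless stated otherwise, an item not involved in an operation is kept by the window $[x,x+2C]$. An item is deleted by giving it no window.

\emph{AND.} To combine two adjacent items, move the right one by less than $C$ to a multiple of $C$, and then apply (ii).

\emph{NOT.} To \emph{test} an item, duplicate it, take the AND of the two copies, and apply (iv) to the result. The AND supplies the position and phase that (iv) requires. To negate an item, make $R=\lceil e^\nu/\sqrt\nu\rceil$ copies, test each, and take the AND of all the results. This negates either input if no test count is $0$ and some test count is $1$. For large $\nu$, that event fails with probability at most
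\[
Re^{-\nu}+(1-\nu e^{-\nu})^R\le 2\nu^{-1/2}+e^{-\sqrt\nu}.
\]
The counts can also \emph{force} the result, whatever the input. The result is $1$ if all counts equal $C$. It is $0$ if one count is $0$ and another is $1$.

Adjacent bits $u,v$ can now be exchanged by the usual planar circuit. With $p=\mathrm{NAND}(u,v)$, form the list $(u,p,p,v)$. Three more NANDs give $u\oplus v$. Using this, form $(u,u\oplus v,u\oplus v,v)$ and then $(v,u)$. Duplication, deletion, exchange and NAND suffice to compute any Boolean map.

\subsection{Tiles}
We use layers $0,\dots,d-1$, in five stages.
\begin{enumerate}
\item Layer $0$ keeps all items. The next layers compute the bitwise complement of $f$, and then apply NOT to each of its $2n$ bits.
\item One layer copies the first item over a stretch to its right. The next keeps all items and places $D$ windows of type (iii) in that stretch, $2C$ apart. These form the \emph{display}.
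\item The items are moved to $2A,2A+h,\dots,4A-h$, one per layer, starting with the rightmost.
\item In the same way, the last $n$ items are moved to $5A,\dots,6A-h$.
\item Layer $d-2$ keeps all items, and layer $d-1$ keeps the first $n$. Both use windows $[x,x+4C]$.
\end{enumerate}
The number of NOT operations depends only on $f$. Choose $\nu$ so that, with probability at least $1-\varepsilon/4$, each of them has a test count $1$ and no test count $0$. We then call the counts \emph{normal}. This fixes $d\ge5$ and the number $w$ of windows outside the display. Set $D=40w$. None of these numbers depends on $h$. Items stay at least $2^{-d}h-O(1)$ apart, so all windows fit when $h$ is large.

Now put
\[
\sigma=4A,\qquad \Pi=d\sigma+A,
\]
and place layer $r$ at offset $r\sigma$ in every period. In local coordinates, stages 1--3 lie in $[0,4A-C)$, stages 4--5 lie in $[2A,6A-C)$, and the last layer lies in $[2A,3A)$. Hence the layers occur in order within $[0,\Pi)$, at least $C$ apart.

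The shift by $\sigma$ delivers what layer $r$ writes to layer $r+1$ of the next row. We define \emph{tile} $(k,j)$ to consist of layer $r$ of period $(k,j+r)$, for $0\le r<d$. Since
\[
d\sigma+2A=\Pi+A,\qquad (d-1)\sigma+5A=\Pi,
\]
the results of a tile reach two \emph{children}:
\begin{itemize}
\item its first $n$ items become the last $n$ initial items of tile $(k+1,j+d)$;
\item its last $n$ items become the first $n$ initial items of tile $(k+1,j+d-1)$.
\end{itemize}
The \emph{input} of a tile is the word of $2n$ bits at its initial items. Its \emph{output} is the word that its children actually receive at the positions above. Both are defined whether or not the periods are regular.

\begin{lemma}\label{tile}
\begin{enumerate}
\item[(a)] In a regular period, the phases that a layer passes on, to the read slots of the next layer or of a child's layer $0$, depend only on the phases in its own read slots and on its test counts.
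\end{enumerate}
If all $d$ periods of a tile are regular, then:
\begin{enumerate}
\item[(b)] The phases passed to its children depend only on its input and its test counts. For normal counts, the output is $f$ of the input.
\item[(c)] Every output word is forced by some choice of test counts. That choice has probability at least $2\gamma$, where $\gamma>0$ does not depend on $h$.
\item[(d)] The number of class $C$ packets admitted in the period containing its display is within $4w$ of $m_0+D(1-y_1)$. Here $y_1$ is the first output bit, and $m_0=O(h)$ is a constant of the layout.
\end{enumerate}
\end{lemma}
\begin{proof}
By the ranges above and Lemma~\ref{gates}, no class $C$ packet of a layer other than $r$ covers a position that layer $r+1$ will read. The read slots $x,x+2C$ of a child's layer $0$ receive copies from stage 5. This gives (a).

The bit produced by each operation depends only on bits and test counts. The final NOTs end with an AND, whose result has phase $0$ or $-1$, and the later stages only copy. This gives (b), and forcing the final NOTs gives (c).

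Each window $[s,t]$ outside the display admits a number of class $C$ packets within $4$ of $(t-s)/C$. With Lemma~\ref{gates}(iii), this gives (d).
\end{proof}

\subsection{Intensities}
For a window $[s,t]$, let $t^-$ be the end of the preceding window, possibly in the preceding period. Put
\[
n_s=s-t^-+2C,\qquad n_t=\lceil (t-s)/C\rceil+1 .
\]
Give its two bursts the means $n_s+2g$ and $n_t+2g$. Give tests the mean $\nu$, and set all other intensities to zero. The mean volume offered per period is
\[
\Pi+O(1)+2g(C+1)(w+D).
\]
Choose $g$ so that this equals $\rho\Pi$. Since $\rho>1$, $g$ grows linearly in $h$. Thus $\Pi\le\kappa g$ for an integer $\kappa$ independent of $h$.

Call arrivals other than test arrivals \emph{ordinary}. A period is \emph{typical} if its bursts have at least $n_s+g$ and $n_t+g$ arrivals respectively, and it has no other ordinary arrivals. By the Poisson tail bound, a period is atypical with probability at most $\frac12e^{-ch}$, for some $c>0$ and all large $h$.

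For each $h$, every nonnegative table close enough to this one satisfies the following bounds.
\begin{itemize}
\item A period is atypical with probability at most $e^{-ch}$.
\item The counts of a tile are abnormal with probability at most $\varepsilon/2$.
\item Each forcing choice has probability at least $\gamma$.
\item The load is at most $2\rho$.
\end{itemize}
From now on we use any such table. The strictly positive tables in this neighborhood form the open set of Theorem~\ref{main}. It contains tables of load $\rho$, as one sees by mixing in a little of a positive constant table of that load.

\section{Bounding Fault Probabilities}
\subsection{Recovery within a row}
After a shortage of arrivals, the pointer may need many periods to catch up. Let $t_*$ be the end of the last window in $[0,\Pi)$, and put $c_k=k\Pi+t_*-2C$. All phases passed on by the layers of period $k$ are at positions in $[k\Pi,c_k]$, and
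\begin{equation}\label{ck}
(k+1)\Pi-\sigma\le c_k\le (k+1)\Pi-2C .
\end{equation}
The \emph{lag} at the start of period $k$ is $(c_{k-1}-a)^+$. In each row, let $W$ be the stationary solution \cite{Loy} of
\begin{equation}\label{W}
W_{k+1}=\begin{cases}(W_k-1)^+&\text{if period $k$ is typical},\\ W_k+\kappa&\text{otherwise.}\end{cases}
\end{equation}
It exists for large $h$, since the drift is negative. Call period $k$ \emph{good} if it is typical and $W_k=0$, and \emph{bad} otherwise. This depends only on the ordinary arrivals of the row. Almost surely, good periods occur infinitely often in both directions. A \emph{bad run} is a maximal interval of bad periods in a row.

\begin{lemma}\label{lag}
For every tape, the limit defining $\Psi$ exists, the lag at the start of period $k$ is at most $gW_k$, and every good period is regular. In each bad run, exactly a fraction $1/(\kappa+1)$ of the periods are atypical.
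\end{lemma}
The proof is in Appendix B. For any $m$ given periods, a union bound gives
\begin{equation}\label{delta}
P\Big(\text{at least $\tfrac{m}{\kappa+1}$ are atypical}\Big)\le\delta^m,
\end{equation}
where $\delta=2e^{-ch/(\kappa+1)}$.

\subsection{Initial tape}
We prepare the random tape $\beta_0$ with auxiliary rows $-2d<j<0$, the first of which reads the tape $\mathbb Z$. In these rows, the ordinary arrivals of each period are conditioned to be typical.

Tiles with $-2d<j\le-d$ lie entirely in the auxiliary rows. We call them \emph{seeds}, and fix their test counts so as to force prescribed outputs. Tiles with $j>-d$ are \emph{free} and keep their Poisson test counts. Each parent of a free tile is a seed or a free tile. Rows $j\ge0$ have unconditioned arrivals, independent of $\beta_0$.

\subsection{Conditional bounds}
G\'acs's theorem requires faults to be unlikely given \emph{any} past of the automaton. This is delicate here, because a large lag makes further bad periods certain. However, the outputs of the tiles cannot reveal a large lag. Whatever outputs it produces, forcing by test counts is a far more likely explanation.

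\begin{lemma}\label{repair}
There is a constant $K_1$, independent of $h$, such that the following holds for large $h$. If $H$ is an event of positive probability determined by the outputs of the tiles, and $B$ is a finite set of periods, then
\[
P(\text{all periods of $B$ are bad}\mid H)\le (K_1\delta)^{|B|}.
\]
\end{lemma}

Call a free tile \emph{faulty} if its output is not $f$ of its input.

\begin{lemma}\label{fault}
Let $h$ be large. Let $I$ be a finite set of free tiles in column $k$, and let $H$ be an event of positive probability determined by the outputs in columns before $k$. Then
\[
P(\text{all tiles of $I$ are faulty}\mid H)\le\varepsilon^{|I|}.
\]
\end{lemma}
The proofs are in Appendices C and D. Since $f$ and $\varepsilon$ are arbitrary, the filter can carry out any one-dimensional nearest-neighbor cellular automaton with arbitrarily weak noise, at any load above one.

\section{Loss Ratio Results}
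\subsection{Storing a bit}
We use the following result \cite[Section 2.5]{Gacs}.

\begin{theorem}[G\'acs]\label{gacs}
There are a state set $S=\{0,1\}^m$, a rule $\mathrm{Tr}:S^3\to S$, configurations $\xi_0,\xi_1\in S^{\mathbb Z}$ and a number $\varepsilon_G\in(0,1)$ with the following property. Let $\zeta(i,k)$, $i\in\mathbb Z$, $k\ge0$, be random states with $\zeta(\cdot,0)=\xi_e$, where $e\in\{0,1\}$. Say that $(i,k)$, $k\geq1$, is an error if $\zeta(i,k)$ differs from
\[
\mathrm{Tr}\big(\zeta(i-1,k-1),\zeta(i,k-1),\zeta(i+1,k-1)\big).
\]
Suppose that, given any event of positive probability determined by $\zeta$ before time $k$, any $p$ specified sites at time $k$ are all errors with probability at most $\varepsilon_G^p$. Then, for all $i$ and $k$, the first bit of $\zeta(i,k)$ equals $e$ with probability at least $2/3$.
\end{theorem}

Group the sites in pairs,
\[
\eta(i,k)=\big(\zeta(2i+k,k),\,\zeta(2i+k+1,k)\big).
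\]
The rule becomes $\eta(i,k+1)=G(\eta(i,k),\eta(i+1,k))$ for a map $G$ on words of $n=2m$ bits. We apply the construction with
\[
f(u,v)=\big(G(v,u),G(v,u)\big),
\]
and with $\varepsilon\le1/24$ so small that $2\sqrt\varepsilon\le\varepsilon_G^2$.

Assign tile $(k,j)$ to site $i=j-dk$ at time $k$. The time of the automaton thus runs along the tape. The tile receives $v$ from site $i$ and $u$ from site $i+1$, both at time $k-1$.

Fix $e\in\{0,1\}$, and let $\eta^*$ be the error-free evolution of $\xi_e$. Give each seed with $k\ge0$ the output $(\eta^*(i,k),\eta^*(i,k))$, and the other seeds any output. Call a free tile \emph{active} if $k\ge j+d$. Each parent of an active tile is either active or a seed with $k\ge0$.

Define a random evolution $\eta$ starting from $\eta^*(\cdot,0)$. At the site of an active tile with input $(u,v)$, let $\eta=G(v,u)$. At all other sites, apply $G$ to the preceding values of $\eta$. By induction, $\eta=\eta^*$ at all sites with $i+dk\le-d$.

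An error of $\eta$ at time $k$ can occur only at an active tile with a faulty parent in column $k-1$. The values of $\eta$ before time $k$ are determined by the outputs in columns before $k-1$. Each tile has two parents and two children. Lemma~\ref{fault} therefore bounds the conditional probability of $p$ specified errors of $\eta$ by $2^p\varepsilon^{p/2}\le\varepsilon_G^{2p}$.

Any $p$ errors of $\zeta$ lie in at least $p/2$ pairs, so Theorem~\ref{gacs} applies. A tile is faulty with probability at most $\varepsilon$. Hence every active tile satisfies
\begin{equation}\label{bit}
P(y_1=e)\ge 2/3-\varepsilon .
\end{equation}

Let $m_e(k,j)$ be the expected number of class $C$ packets admitted in period $(k,j)$. If $j\ge0$ and $k\ge j+d$, the display in this period belongs to an active tile. That tile has a bad period with probability at most $dK_1\delta$. The number of arrivals in a period is Poisson with mean $O(h)$. By Cauchy--Schwarz, this event changes the estimate of Lemma~\ref{tile}(d) by $O(h\sqrt\delta)=o(1)$ in expectation. Thus \eqref{bit} gives
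\begin{equation}\label{gap}
\begin{split}
m_0(k,j)-m_1(k,j)&\ge D(\tfrac13-2\varepsilon)-8w-o(1)\\
&\ge1
\end{split}
\end{equation}
for large $h$, uniformly in $j\ge0$ and $k\ge j+d$.

We now fix $h$ and put $\Delta=1/(2\rho\Pi)$. The mean number of class $C$ arrivals per period is at most $\rho\Pi$.

\subsection{Proof of Theorem \ref{main}(a)}
Tapes form a compact subset of $\{0,1\}^{\mathbb Z}$. In a good period, the first burst sets the pointer to $b(k\Pi)$. So, for fixed arrivals, any bounded part of $\Psi(\beta)$ depends on only a bounded part of $\beta$, and so do the admissions in period $0$. By dominated convergence, $\Phi$ and $\mathcal L_C$ are weakly continuous. Also, $\Phi$ commutes with translation by $\Pi$.

For $J\ge d$, let $\mu_e^J$ be the average of the laws of $\beta_j-k\Pi$ over $0\le j<J$ and $2J\le k<3J$. Applying $\Phi$, or translating by $\Pi$, changes $\mu_e^J$ by at most $2/J$ in total variation. Choose a subsequence along which both $\mu_0^J$ and $\mu_1^J$ converge. The limits $\mu_0,\mu_1$ are steady states, and \eqref{gap} gives $\mathcal L_C(\mu_1)-\mathcal L_C(\mu_0)\ge2\Delta$. \qed

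\subsection{Proof of Theorem \ref{main}(b)}
Start the finite filter from $\beta_0$. Set $T=-b(0)$, and fill the buffer with the packets of $\beta_0$ that follow $b(0)$, for as long as they fit. Then $Q>L-C$ and the lag is zero. In turnover $j$, use the arrivals of periods $0,\dots,N-1$ of row $j$. This is the prescribed Poisson flow, and it is independent of the initial state.

Let $W'$ follow \eqref{W} along the periods of the finite filter, starting from zero. Put $\ell=\lceil(\log N)^{3/2}\rceil$. By Lemma~\ref{lag} and \eqref{delta}, a given period lies in a bad run of length $p$ with probability at most $p\delta^p$. Hence, with probability $1-o(1)$, no bad run of length $\ell$ or more, for $W$ or for $W'$, meets the periods $0\le k,j<N$. On this event, the lag estimate keeps all pointers within $O(\ell)$ of the current time. In particular, the finite buffer stays nonempty and obeys \eqref{rule}.

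Row $0$ and turnover $0$ have the same function $b$ on $[0,N\Pi)$. Suppose that row $j$ and turnover $j$ have the same $b$ outside their first and last $\alpha$ periods. The recursion \eqref{W} is monotone, so one of $W,W'$ dominates the other throughout the turnover. Some period among $\alpha,\dots,\alpha+\ell$ is therefore good for both. Its first burst makes the two pointers equal, and they stay equal until period $N-\alpha$. In the next row, the functions $b$ then agree outside the first and last $\alpha+O(\ell)$ periods.

For $j\le N/\log^2N$, it follows that both systems admit the same packets outside a deterministic set of $O((j+1)\ell)=o(N)$ periods. By Cauchy--Schwarz, the exceptional event contributes $o(N)$ to the expected counts. Summing \eqref{gap} over $j+d\le k<N$ shows that the expected class $C$ admissions for $e=0$ and $e=1$ differ by at least $N-o(N)$, uniformly in $j$. The loss ratios therefore differ by at least $2\Delta-o(1)$. \qed

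\section{Conclusion}
With varying packet sizes and periodic Poisson input, the traffic description need not determine the class loss ratios of a large overloaded token bucket filter. This has been shown for every finite size set containing $1$ and a larger size, and at every load above one. The causality dilemma then has several exact solutions, and the outcome of iterating it depends on the starting point.

The flows are specially constructed. Their period is very long and $\Delta$ is small, so the theorem limits what general models can guarantee and does not predict the behavior of measured traffic. We have not determined whether coexistence can occur with constant intensities, or whether the duration in Theorem~\ref{main}(b) can be made superpolynomial in $L$.

\section{Appendix A}
\emph{Proof of Lemma \ref{gates}.} The first burst takes the pointer to $b(s)$ in unit steps. A test, if present, takes it on to $\min\{b(s)+U,b(s+C)\}$. The second burst then makes as many steps of length $C$ as possible without passing $b(t)$. Since a slot and its phase determine $b$ there, the first assertions follow.

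(i) A step that starts at or before $x\le t-2C$ ends at or before $t-C<b(t)$, so it is made.

(ii) The steps of length $C$ end at $t$ exactly when $b(t)=t$ and $b(s)\equiv0$. In that case the last pointer value below $t$ is $t-C$. Otherwise they end at or before $t-1$. The unit steps of the next window then continue beyond $t$, so $t-1$ is a pointer value.

(iii) The difference $b(t)-b(s)$ is $0$ for phase $0$, and $C$ for every other phase.

(iv) We have $b(s+C)\ge s+1$. So if $b(s)+U\ge s+1$, then $s+1$ is a pointer value. Otherwise a step of length $C$ starts at $b(s)+U$, and it skips $s+1$ unless it starts at $s+1-C$. Now substitute $b(s)=s+1-C$ for phase $0$, and $b(s)=s$ for phase $-1$. \qed

\section{Appendix B}
\emph{Proof of Lemma \ref{lag}.} A completed class $C$ burst in slot $t^-$ leaves $a\ge t^--2C$. From such a position, $n_s$ unit packets suffice to complete the next burst. A completed class $1$ burst in slot $s$ leaves $a>s-C$, and then $n_t$ packets suffice to complete the next burst. So in a typical period, once one burst completes, all later ones do, and the next lag is zero. If the initial lag is zero, the first burst completes as well.

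If no burst of a typical period completes, all its burst arrivals are admitted. The pointer then advances by at least $\sum(n_s+Cn_t)+g\ge\Pi+g$. Thus a typical period reduces the lag by at least $g$, or to zero. Any period increases the lag by at most $\Pi\le\kappa g$.

A pointer started at $b(-m\Pi)$ has lag zero. By induction its lag is at most $gW_k$, and good periods are regular. The first burst of a good period $k$ sets the pointer to $b(k\Pi)$, whatever the starting time. This proves that the limit exists.

Finally, $W=0$ at the start of a bad run and just after its end. Within the run, each typical period lowers $W$ by $1$ and each atypical period raises it by $\kappa$. This gives the stated fraction. \qed

\section{Appendix C}
\emph{Proof of Lemma \ref{repair}.} Measure the distance between periods $(k,j)$ in the maximum norm. Call two periods neighbors if their distance is at most $3d$. A \emph{cluster} is a connected component of bad periods, so it is a union of bad runs.

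Let $K=2^{(6d+1)^2}$. At most $K^m$ sets of $m$ periods contain $B$ and have every component meeting $B$. Indeed, such a set is specified by exploring it from $B$ and recording which neighbors of each element belong to it. An infinite cluster would contain arbitrarily large finite connected unions of bad runs through a given period. So Lemma~\ref{lag} and \eqref{delta} show that all clusters are almost surely finite once $K\delta<1$.

For a finite set $\Gamma\supseteq B$, let $E_\Gamma$ be the event that $\Gamma$ is the union of the clusters meeting $B$. We may assume that $\Gamma$ lies in rows $j\ge0$. Let $V$ be the set of tiles with a layer in $\Gamma$. These tiles are free, and $|V|\le d|\Gamma|$. Let $V^+$ consist of these tiles and their children, and let $\Gamma^+$ be the set of periods containing a layer of a tile in $V^+$. Every period of $\Gamma^+$ is within distance $2d$ of $\Gamma$. Hence, on $E_\Gamma$,
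\begin{equation}\label{far}
\operatorname{dist}(p,\Gamma^+)>d\quad\text{for every bad period }p\notin\Gamma .
\end{equation}

\subsection{Repair}
Take an outcome in $E_\Gamma$. Replace the ordinary arrivals in $\Gamma$ by any typical ones. Replace the test counts of each tile in $V$ by counts that force its former output. Since $W=0$ at both ends of a bad run, all periods of $\Gamma$ become good, and no other period changes its status.

We claim that \emph{no output changes}. We prove this by induction over the rows, together with two further statements:
\begin{enumerate}
\item[(1)] the phases in the read slots of all layers outside $V^+$ are unchanged;
\item[(2)] the pointer path is unchanged in every period at distance at least $2$ from $\Gamma^+$.
\end{enumerate}

\emph{Tiles in $V^+$.} After the repair, all periods of these tiles are good, by \eqref{far}. A tile in $V$ therefore has its former output. A tile in $V^+\setminus V$ had only good periods before the repair as well. Its input is unchanged by induction, and its test counts are unchanged. By Lemma~\ref{tile}(b), it passes the same phases to its children. Note that a tile outside $V^+$ has no parent in $V$.

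\emph{The pointer in row $j$.} Assume (1) for row $j$ and (2) for row $j-1$. At the end of a good period outside $\Gamma^+$, the pointer is determined by the phases read by the last window, so it is unchanged.

Consider a remaining bad run, in columns $k_1,\dots,k_2$. By \eqref{far}, its initial pointer and its arrivals are unchanged. By \eqref{ck} and Lemma~\ref{lag}, the function $b$ during the run is determined by the pointer path of row $j-1$ in columns $k_1-1,\dots,k_2$ and in any bad periods that immediately follow them. Each of those periods is within distance $1$ of a bad period outside $\Gamma$, so (2) applies to it. The pointer path through the run is therefore unchanged.

Now consider a good period at distance at least $2$ from $\Gamma^+$. Its initial pointer is unchanged, by the two cases just treated. Its arrivals are unchanged and occur only in read slots, where (1) applies. This proves (2) for row $j$.

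\emph{Layers outside $V^+$.} In a good period, such a layer passes on unchanged phases, by Lemma~\ref{tile}(a). In a bad run, the pointer starts at or below $k_1\Pi$ and ends at or above $c_{k_2}$. Its unchanged path thus determines all phases passed on by the layers of the run. This proves (1) for row $j+1$, shows that the output bits written in row $j$ are unchanged, and completes the induction.

\subsection{Comparison of probabilities}
Let $X$ comprise all the randomness except the ordinary arrivals in $\Gamma$ and the test arrivals of $V$. By Lemma~\ref{lag} and \eqref{delta},
\[
P(E_\Gamma\mid X)\le\delta^{|\Gamma|}.
\]
If $P(E_\Gamma\cap H\mid X)>0$, some outcome with this value of $X$ lies in $E_\Gamma\cap H$. All its repairs lie in $H$. A period is typical with probability at least $1/2$, so for such $X$,
\[
P(H\mid X)\ge(\gamma^d/2)^{|\Gamma|}.
\]
It follows that $P(E_\Gamma\cap H)\le(2\delta\gamma^{-d})^{|\Gamma|}P(H)$. For nonempty $B$ and large $h$, summing over $\Gamma$ bounds the required conditional probability by
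\[
\sum_{m\ge|B|}(2K\delta\gamma^{-d})^m\le(4K\gamma^{-d}\delta)^{|B|}.
\]
Take $K_1=4K\gamma^{-d}$. \qed

\section{Appendix D}
\emph{Proof of Lemma \ref{fault}.} We first show that changing test arrivals in good periods of column $k$ leaves the set of pointer values up to $c_{k-1}$ unchanged in every row.

Suppose this holds for the preceding row. By \eqref{ck}, the function $b$ is unchanged before time $k\Pi$, and hence so is the pointer path. If the pointer has reached $c_{k-1}$ by then, we are done. Otherwise period $k$ of this row is bad, so none of the row's arrivals has been changed. As long as $a\le c_{k-1}$ in a slot $t\ge k\Pi$, \eqref{ck} gives
\[
a+C\le k\Pi-C<b(t).
\]
Every arrival is then admitted, whatever the tape, and the claim follows.

Call a tile \emph{spoiled} if one of its periods is bad. The ordinary arrivals determine which tiles are spoiled. Given those arrivals, the claim shows that $H$ is independent of the test counts of the unspoiled tiles in column $k$. These counts are independent between tiles, and an unspoiled faulty tile has abnormal counts. The required probability is therefore at most
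\[
\sum_{I'\subseteq I}P(\text{all of $I'$ are spoiled}\mid H)\,(\varepsilon/2)^{|I|-|I'|}.
\]
Each tile uses $d$ periods, and each period serves $d$ tiles. By Lemma~\ref{repair}, the first factor is at most
\[
d^{|I'|}(K_1\delta)^{|I'|/d}\le(\varepsilon/2)^{|I'|}
\]
for large $h$. The sum is then at most $\varepsilon^{|I|}$. \qed

\end{document}
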